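# A Short Proof of the Lower Bound on the Sample Complexity of 1-Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1-identification, a bandit algorithm must return an arm whose mean reaches a known threshold, or report that there is none, with error probability at most $\delta$. The main theorem of Li and Cheung (2026) bounds the expected number of pulls from below when $m\ge1$ arms lie above the threshold. We derive it from two applications of one standard change-of-measure inequality and the pigeonhole principle. The argument also gives more: the loss $\log^2(m+1)$ becomes $\log(m+1)$, and the condition $\delta<\min\{10^{-8},1/(64m^2)\}$ becomes $\delta\le1/16$. An appendix, not needed for the main proof, removes the remaining logarithm.

## 1 Introduction

### 1.1 Model & Problem Formulation

There are $K\ge2$ arms, indexed by $[K]=\{1,\dots,K\}$, and a known threshold $\mu_0$. An instance is a vector $r\in\mathbb R^K$, under which each pull of arm $a$ returns an independent $N(r_a,1)$ reward. We ask for correctness only on these Gaussian instances, so our bounds also cover algorithms that are correct for all 1-sub-Gaussian rewards.

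**Algorithms.** In round $t\ge1$, an algorithm selects an arm $A_t$ using its past observations and internal randomness, and then receives a reward $X_t$. At a stopping time $\tau\ge 1$, possibly infinite, it outputs $\hat a\in[K]\cup\{\mathsf{None}\}$. Every event concerning $\hat a$ is understood to include $\tau<\infty$. We write $N_a(t)$ for the number of pulls of arm $a$ in the first $t$ rounds, and $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbf 1_E]$.

**Instance classes.** The instance $r$ is *positive* if $\max_a r_a>\mu_0$, and its correct answers are then the arms with $r_a\ge\mu_0$. It is *negative* if $\max_a r_a<\mu_0$, and its only correct answer is then $\mathsf{None}$.

**Definition 1 ($\delta$-PAC).** An algorithm is $\delta$-PAC if, on each positive or negative instance, it stops with a correct answer with probability at least $1-\delta$.

**Objective.** For a permutation $\sigma$ of $[K]$, define the relabeled instance $\sigma(r)$ by $\sigma(r)_{\sigma(a)}=r_a$. We seek a lower bound on $\mathbb E\tau$ for the worst relabeling of a given positive instance.

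### 1.2 Literature Review

We first fix the notation, which is that of Li and Cheung (2026). Throughout, $\mu\in[0,1]^K$ satisfies

$$\mu_1\ge\dots\ge\mu_m>\mu_0\ge\mu_{m+1}\ge\dots\ge\mu_K,\qquad m\ge1 .$$

For $i,j\in\{0\}\cup[K]$ put $\Delta_{i,j}=|\mu_i-\mu_j|$. With $\log$ the natural logarithm, let

$$L=\log\frac1\delta,\qquad H(j)=\frac1j\sum_{a=1}^K\frac1{\max\{\Delta_{a,j}^2,\Delta_{a,0}^2\}}\quad(j\in[m]).$$

Informally, $H(j)$ is the cost of searching for an arm about as good as arm $j$, and $L/\Delta_{j,0}^2$ is the cost of certifying it.

Degenne and Koolen (2019) determined the optimal cost as $\delta\to0$, namely $(2+o(1))L/\Delta_{1,0}^2$. The search cost is invisible in this limit. Katz-Samuels and Jamieson (2020) gave a lower bound that does not depend on $\delta$, and Li and Cheung (2025) obtained nearly matching upper and lower bounds for $m=1$.

Li and Cheung (2026) treated every $m$. Their Theorem 1, which they single out as their main contribution, is the first row of Table 1. They also give an algorithm that matches it up to polylogarithmic factors. We do not revisit that upper bound.

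*Table 1. Lower bounds on $\max_\sigma\mathbb E_{\sigma(\mu)}\tau$, up to absolute constants.*

| Source | Lower bound | Range of $\delta$ |
|---|---|---|
| Li and Cheung (2026), Theorem 1 | $\min_{j\le m}\{L/\Delta_{j,0}^2+H(j)/\log^2(m+1)\}$ | $\delta<\min\{10^{-8},\frac1{64m^2}\}$ |
| This work, Theorem 1 | $\min_{j\le m}\{L/\Delta_{j,0}^2+H(j)/\log(m+1)\}$ | $\delta\le\frac1{16}$ |
| This work, Theorem 2 | $\min_{j\le m}\{L/\Delta_{j,0}^2+H(j)\}$ | $\delta\le\frac1{16}$ |

Their proof is the only earlier one we know. It *swaps* two arms $a$ and $j$, follows the pair along a sequence of stopping times, and controls conditional divergences with a Gaussian maximal inequality. Further arguments handle arms at the threshold and show that the output arm has been pulled often. The resulting constraints form a convex program, whose value is bounded through an explicit dual solution.

### 1.3 Main Contribution

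**Theorem 1.** *Let $0<\delta\le1/16$. Every $\delta$-PAC algorithm satisfies*

$$\frac1{K!}\sum_\sigma\mathbb E_{\sigma(\mu)}\tau\ \ge\ \frac1{22}\min_{1\le j\le m}\left\{\frac{\log(1/\delta)}{\Delta_{j,0}^2}+\frac{H(j)}{\log_2(m+1)}\right\}.$$

Some permutation costs at least the average, and $\log_2(m+1)\le\log^2(m+1)/\log^22$. Hence Theorem 1 implies Theorem 1 of Li and Cheung (2026) in full, with constant $1/46$.

The main simplification is to *copy* the mean of arm $j$ onto arm $a$ instead of swapping the two. The divergence of a swap involves the pulls of both arms, so it must be truncated before it says anything about arm $a$. The divergence of a copy involves only the pulls of arm $a$. This yields a linear inequality between output probabilities and expected pull counts (Lemma 6), which we simply sum over $a$. The proof needs no auxiliary stopping time, maximal inequality or optimization problem, and Section 2 gives it in full.

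A finer analysis of the same copied instance, in Appendix A, removes the logarithm altogether.

**Theorem 2.** *Let $0<\delta\le1/16$. Every $\delta$-PAC algorithm satisfies*

$$\frac1{K!}\sum_\sigma\mathbb E_{\sigma(\mu)}\tau\ \ge\ \frac1{1200}\min_{1\le j\le m}\left\{\frac{\log(1/\delta)}{\Delta_{j,0}^2}+H(j)\right\}.$$

### 1.4 Literature Review on Related Techniques

Symmetrization by random relabeling is standard; see Simchowitz et al. (2017). Lemma 7 is the bandit change of measure of Kaufmann et al. (2016), written in the variational form of Donsker and Varadhan. Moving several arms across the threshold at once, as in Lemma 5, is a familiar choice of alternative; see Kaufmann et al. (2018).

Garivier et al. (2019) tie a suboptimal arm with an optimal one and invoke symmetry in their "relative" lower bound for regret minimization. Lemma 6 applies that idea to output probabilities. Tied best arms also serve as reference instances in the best-arm identification lower bounds of Aronow et al. (2026) and Yao et al. (2026).

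From Li and Cheung (2026) we keep the plan of tracking how likely each good arm is to be output. The weights $1/j$ in our pigeonhole step appear in their proof as dual multipliers. None of their lemmas is assumed.

## 2 Lower Bound for Positive Instances

We need only the following form of symmetry.

**Definition 2 (Output-symmetric algorithm).** An algorithm is *output-symmetric* if $\Pr_r(\hat a=a)=\Pr_r(\hat a=j)$ whenever $r_a=r_j$.

**Lemma 3.** *For every $\delta$-PAC algorithm $\mathrm{alg}$ there is an output-symmetric $\delta$-PAC algorithm whose expected stopping time on $\mu$ is $\frac1{K!}\sum_\sigma\mathbb E_{\sigma(\mu),\mathrm{alg}}\,\tau$.*

*Proof.* Draw $\sigma$ uniformly, and run $\mathrm{alg}$ with each arm $a$ presented under the label $\sigma(a)$. On the instance $r$, $\mathrm{alg}$ then faces $\sigma(r)$. This gives the $\delta$-PAC property and the expected stopping time. The new algorithm outputs arm $a$ with probability

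$$\frac1{K!}\sum_\sigma\Pr\nolimits_{\sigma(r),\mathrm{alg}}\big(\hat a=\sigma(a)\big).$$

If $r_a=r_j$, replacing $\sigma$ by $\sigma\circ(a\ j)$ leaves $\sigma(r)$ unchanged and turns $\sigma(a)$ into $\sigma(j)$. So the sums for $a$ and $j$ agree. ∎

For the rest of the paper, fix $\delta\le1/16$, so that $L\ge4\log2$, and fix an output-symmetric $\delta$-PAC algorithm. Put

$$T=\mathbb E_\mu\tau,\qquad n_a=\mathbb E_\mu N_a(\tau),\qquad p_a=\Pr\nolimits_\mu(\hat a=a).$$

Then $\sum_an_a=T$ and $\sum_ap_a\le1$. We assume $T<\infty$, since otherwise there is nothing to prove. By Lemma 3, Theorem 1 follows by adding the two inequalities below.

**Theorem 4.** *There is $j\in[m]$ such that*

$$\frac L{\Delta_{j,0}^2}\le2T\qquad\text{and}\qquad\frac{H(j)}{\log_2(m+1)}\le20T.$$

Let $G=\{j\in[m]:L/\Delta_{j,0}^2\le2T\}$ be the set of arms that satisfy the first inequality. We use two lemmas. The first says that the output often lies in $G$. The second says that preferring arm $j$ to arm $a$ costs pulls of arm $a$.

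**Lemma 5.** $\sum_{j\in G}p_j\ge2/5$.

**Lemma 6.** *For all $a,j\in[K]$, we have $p_j\le2p_a+2n_a\Delta_{a,j}^2$.*

*Proof of Theorem 4.* Concavity gives $x\le\log_2(1+x)$ on $[0,1]$, so $\sum_{j\le m}1/j\le\log_2(m+1)$. By Lemma 5 and the pigeonhole principle, some $j\in G$ has

$$jp_j\ge\frac2{5\log_2(m+1)}.\tag{1}$$

The triangle inequality gives $\max\{\Delta_{a,j}^2,\Delta_{a,0}^2\}\ge\Delta_{j,0}^2/4$ for every $a$. Divide Lemma 6 by this maximum and sum over $a$:

$$jp_jH(j)\ \le\ \sum_{a=1}^K\left(\frac{8p_a}{\Delta_{j,0}^2}+2n_a\right)\ \le\ \frac{16T}L+2T\ \le\ 8T.\tag{2}$$

Together, (1) and (2) give $H(j)\le20T\log_2(m+1)$. ∎

Lemmas 5 and 6 are both special cases of the next inequality.

**Lemma 7 (Change of measure).** *For every instance $r$ and every $f:[K]\cup\{\mathsf{None}\}\to(0,\infty)$,*

$$\mathbb E_\mu\log f(\hat a)\ \le\ \frac12\sum_{a=1}^Kn_a(\mu_a-r_a)^2+\log\mathbb E_r[f(\hat a);\tau<\infty].$$

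*Proof.* The log-likelihood ratio of $\mu$ to $r$ after $t$ rounds is

$$\ell_t=\sum_{s\le t}\Big[(\mu_{A_s}-r_{A_s})(X_s-\mu_{A_s})+\tfrac12(\mu_{A_s}-r_{A_s})^2\Big].$$

That is, for each event $E\subseteq\{\tau\ge t\}$ determined by the first $t$ rounds,

$$\Pr\nolimits_r(E)=\mathbb E_\mu[e^{-\ell_t};E].\tag{3}$$

Under $\mu$ the time $\tau$ is almost surely finite. Applying (3) to each value of $(\tau,\hat a)$ gives

$$\mathbb E_r[f(\hat a);\tau<\infty]=\mathbb E_\mu[f(\hat a)e^{-\ell_\tau}].$$

By Jensen's inequality, the logarithm of the right side is at least $\mathbb E_\mu\log f(\hat a)-\mathbb E_\mu\ell_\tau$. Since $T<\infty$, Wald's identity gives $\mathbb E_\mu\ell_\tau=\frac12\sum_an_a(\mu_a-r_a)^2$. ∎

*Proof of Lemma 5.* Each arm $a\notin G$ with $\mu_a\ge\mu_0$ has $\Delta_{a,0}^2<L/(2T)$. This includes any arm with $\mu_a=\mu_0$. Form $r$ from $\mu$ by lowering all these arms to $\mu_0-\varepsilon$, with $\varepsilon>0$ so small that $(\mu_a-r_a)^2\le L/(2T)$ for each of them.

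Under $r$, the arms of $G$ are strictly above $\mu_0$ and all other arms are strictly below it. So $r$ is positive or negative, and $\Pr_r(\hat a\in[K]\setminus G)\le\delta$.

Take $f=1/\delta$ on $[K]\setminus G$ and $f=1$ elsewhere. Then $\mathbb E_r[f(\hat a);\tau<\infty]\le2$, and Lemma 7 gives

$$L\cdot\Pr\nolimits_\mu(\hat a\in[K]\setminus G)\ \le\ \frac L4+\log2\ \le\ \frac L2.$$

Since $\mu$ is positive, $\Pr_\mu(\hat a=\mathsf{None})\le\delta$. Hence $\sum_{j\in G}p_j\ge\frac12-\frac1{16}>\frac25$. ∎

*Proof of Lemma 6.* The case $a=j$ is trivial. Otherwise, form $r$ from $\mu$ by setting $r_a=\mu_j$. Take $f(j)=\frac32$, $f(a)=\frac12$ and $f=1$ elsewhere. Arms $a$ and $j$ are equally likely outputs under $r$, so

$$\mathbb E_r[f(\hat a);\tau<\infty]=\Pr\nolimits_r(\tau<\infty)\le1.$$

Lemma 7 therefore gives

$$p_j\log\tfrac32-p_a\log2\ \le\ \tfrac12n_a\Delta_{a,j}^2.$$

The claim follows because $\frac12<\log2<2\log\frac32$. ∎

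This completes the proof of Theorem 1.

## 3 Conclusion

Two kinds of alternative instance suffice for the lower bound on 1-identification. Lowering the arms that are too expensive to certify gives the term $\log(1/\delta)/\Delta_{j,0}^2$. Copying a frequently output arm onto each other arm gives the term $H(j)$. We leave open whether the logarithmic factors in the upper bound of Li and Cheung (2026) can be reduced.

## Appendix A: Proof of Theorem 2

The logarithm in Theorem 1 comes from selecting a single $j$ in (1). To use all $j$ at once, we replace the term $n_a\Delta_{a,j}^2$ in Lemma 6 by a tail probability of one random variable that does not depend on $j$. The algorithm and notation are those of Section 2.

**Lemma 8.** *For each arm $a$ there is a random variable $R_a\ge0$ with $\mathbb E_\mu R_a\le17n_a$ such that, for all $j\in[K]$,*

$$p_j\le8p_a+26\Pr\nolimits_\mu(\Delta_{a,j}^2R_a>1).$$

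*Proof.* Put

$$M_t=\sum_{s\le t}\mathbf 1\{A_s=a\}(X_s-\mu_a),\qquad R_a=N_a(\tau)+4\max_{t\le\tau}M_t^2.$$

Under $\mu$, the process $M_{t\wedge\tau}$ is a martingale with second moment $\mathbb E_\mu N_a(t\wedge\tau)\le n_a$. Doob's $L^2$ inequality gives $\mathbb E_\mu\max_{t\le\tau}M_t^2\le4n_a$, so $\mathbb E_\mu R_a\le17n_a$.

Fix $j$ and let $\theta=\mu_j-\mu_a\in[-1,1]$. If $\theta=0$, then $p_j=p_a$ and we are done. Otherwise, form $r$ from $\mu$ by setting $r_a=\mu_j$, so that $-\ell_t=\theta M_t-\theta^2N_a(t)/2$. Let $\rho$ be the first $t\le\tau$ with $|\ell_t|>1$, or $\infty$ if there is none, and let $B=\{\rho<\infty\}$. If $\theta^2R_a\le1$, then both terms of $\ell_t$ are at most $\frac12$ in absolute value for all $t\le\tau$. Hence

$$\Pr\nolimits_\mu(B)\le\Pr\nolimits_\mu(\theta^2R_a>1).\tag{4}$$

Next we bound the overshoot at time $\rho$. Let $Y\sim N(y,\theta^2)$ with $y\le1$, and let $Z\sim N(0,1)$. Given $Y>1$, the density of $Y-1$ at $u>0$ is proportional to

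$$e^{-u^2/(2\theta^2)}\,e^{-u(1-y)/\theta^2}.$$

The second factor is nonincreasing in $u$, so this law is stochastically dominated by that of $|\theta Z|$. Thus $\mathbb E[e^Y\mid Y>1]\le e\,\mathbb Ee^{|Z|}\le2e^{3/2}<9$. Since $e^Y<1$ when $Y<-1$, we get

$$\mathbb E[e^Y;|Y|>1]\le9\Pr(|Y|>1).$$

The event $\{\rho=t\}$ requires $\{\rho\ge t,\ \tau\ge t,\ A_t=a\}$, which is determined before $X_t$ is drawn. On the latter event, the conditional law of $-\ell_t$ given the past, under $\mu$, is that of such a $Y$. So (3) gives

$$\Pr\nolimits_r(B)=\sum_{t\ge1}\mathbb E_\mu[e^{-\ell_t};\rho=t]\le9\Pr\nolimits_\mu(B).\tag{5}$$

If the algorithm stops and $B$ does not occur, then $|\ell_\tau|\le1$. Using (3), output symmetry, and (3) again,

$$\begin{aligned}
p_j&\le\Pr\nolimits_\mu(B)+e\Pr\nolimits_r(\hat a=j)\\
&=\Pr\nolimits_\mu(B)+e\Pr\nolimits_r(\hat a=a)\\
&\le\Pr\nolimits_\mu(B)+e\Pr\nolimits_r(B)+e^2p_a .
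\end{aligned}$$

The lemma follows from (4) and (5), because $1+9e<26$ and $e^2<8$. ∎

*Proof of Theorem 2.* For $j\in G$ put $w_{a,j}=1/\max\{\Delta_{a,j}^2,\Delta_{a,0}^2\}$. Then

$$\sum_aw_{a,j}=jH(j),\qquad\Delta_{a,j}^2w_{a,j}\le1,\qquad w_{a,j}\le\frac4{\Delta_{j,0}^2}\le\frac{8T}L\le3T.$$

Let $p^*=\max_{j\in G}p_j$. For $0<u<p^*$, let $j(u)$ be the largest $j\in G$ with $p_j>u$. It is at least the number of such $j$, so Lemma 5 gives

$$\int_0^{p^*}j(u)\,du\ \ge\ \sum_{j\in G}p_j\ \ge\ \frac25.\tag{6}$$

Fix $a$, and consider the region of points $(u,x)$ with $0<u<p^*$ and $0<x<w_{a,j(u)}$. Each such point satisfies $x<3T$ and $\Delta_{a,j(u)}^2x\le1$. By Lemma 8, it also satisfies

$$u<p_{j(u)}\le8p_a+26\Pr\nolimits_\mu(R_a>x).$$

The area of the region is therefore bounded as follows:

$$\int_0^{p^*}w_{a,j(u)}\,du\ \le\ \int_0^{3T}\big(8p_a+26\Pr\nolimits_\mu(R_a>x)\big)\,dx\ \le\ 24Tp_a+442n_a.$$

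Summing over $a$ and using (6), we obtain

$$\frac25\min_{j\in G}H(j)\ \le\ \int_0^{p^*}j(u)H(j(u))\,du\ \le\ 466T.$$

So some $j\in G$ has $H(j)\le1165T$. For this $j$ we have $L/\Delta_{j,0}^2+H(j)\le1167T$, and Lemma 3 completes the proof. ∎
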